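\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nul}{\varnothing}

\begin{document}

\title{Competitive Equilibria as Outcomes of the Uniform Rank-Minimizing
Mechanism in Large Balanced Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

The uniform rank-minimizing mechanism (URM) draws uniformly from the
assignments with the smallest sum of reported ranks. When agents can refuse
their assignment, truth-telling is known to be weakly dominated. We ask what
the mechanism delivers in equilibrium. We consider large markets with a fixed
set of object types, capacities proportional to the number of agents, and
i.i.d.\ cardinal utilities under which every agent has an acceptable object.
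If total capacity asymptotically equals the number of agents, then every
Hylland--Zeckhauser competitive equilibrium from equal incomes is a limit of
approximate Bayes--Nash equilibrium outcomes of the URM. If utilities have a
bounded positive density, then for almost every such capacity vector the
Bayes--Nash equilibria can be taken to be exact. Thus, manipulation can lead a
mechanism that elicits only rankings to ex-ante Pareto efficiency. When
capacity is scarce the URM can fail, but both statements hold once ties are
broken in favor of assigning more agents. Inefficient equilibria also exist.
However, every symmetric equilibrium of every anonymous rank-minimizing
mechanism is asymptotically within a factor of two of ex-ante Pareto
efficiency. This factor is tight, and no finite factor holds without the
refusal option.

\newpage

\section{Introduction}

Authorities that allocate school seats or jobs often judge the result by how
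highly the participants rank what they receive. The uniform rank-minimizing
mechanism (hereafter, URM) pursues this goal directly. It collects rankings,
finds the assignments with the smallest sum of reported ranks, and draws one
of them uniformly at random.

The case for the URM has been made under truthful reporting, and Okumura
(2024) gives a strong reason to doubt that assumption. If agents can refuse
their assignment, then moving the outside option to the bottom of the ranking
weakly dominates truth-telling. Objects may then go to agents who refuse them
while others want them. Okumura also shows that removing this dominance
creates an incentive to manipulate in the opposite direction. These results
leave open the question on which the value of the mechanism depends: what
does it deliver when everybody reports strategically?

We study this question in large markets. The set of object types is fixed,
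and capacities grow in proportion to the number of agents. Agents privately
draw cardinal utilities, independently and from a common distribution, and
each has at least one acceptable object.

Our main result is that the URM can act as a competitive market. In the
pseudo-market of Hylland and Zeckhauser (1979), agents buy probability shares
of objects with equal budgets of artificial money. Its equilibria are
envy-free and ex-ante Pareto efficient, but running it requires agents to
report cardinal utilities. Suppose that the market is balanced; that is, total
capacity asymptotically equals the number of agents. We show that every
pseudo-market equilibrium is then a limit of approximate Bayes--Nash
equilibrium outcomes of the URM (Theorem 1). If utilities have a bounded
positive density, then for almost all balanced capacities it is a limit of
exact equilibrium outcomes (Theorem 2). In these equilibria, all agents can be
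strictly better off than under any anonymous mechanism to which they report
only their true rankings.

The reason is the following. Let the budget be one and let $\lambda_o$ be the
price of object $o$. A corner of the budget set is either one affordable
object, or a lottery between an expensive object $o$ and an affordable object
$b$ with odds
\begin{equation*}
\frac{1}{\lambda_o-1}:\frac{1}{1-\lambda_b}.
\end{equation*}
Under the URM, suppose that an agent lists $o$ first, then all the other
expensive objects, and then $b$. If the others report in the same manner,
rank minimization is indifferent between giving her $o$ and giving her $b$, so
the uniform draw decides. In a large market, this draw produces odds
$w_o:w_b$, where the weights $w$ are common to all agents and equate demand
with supply. The competitive odds have exactly this form. Hence the
tie-breaking lottery does the work of the price system. The refusal option
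supplies free disposal: an agent who would buy the outside option takes an
object of price zero and refuses it.

The URM also has inefficient equilibria, so we next bound the worst one. For
every anonymous rank-minimizing mechanism, balanced market or not, every
symmetric equilibrium is within a factor of $2+o(1)$ of ex-ante Pareto
efficiency (Theorem 3). The factor two is tight. Without the refusal option
the loss is unbounded. Thus, the option that makes truth-telling dominated
also limits the damage from manipulation.

Finally, we show by example that the URM can fail to reach a competitive
outcome when capacity is scarce. A small change repairs this. Among the
rank-minimizing assignments, the authority should draw from those that assign
the most agents. Theorems 1 and 2 hold for this mechanism in markets with
scarce capacity (Theorem 4).

\subsection*{Related Literature}

Featherstone (2020) studies rank-minimizing mechanisms and shows that they are
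not strategy-proof. Nikzad (2022) and Ortega and Klein (2023) show that they
attain a bounded average rank under uniformly random preferences and truthful
reports. The known positive results on incentives concern truth-telling. It is
a best response under symmetric beliefs (Featherstone, 2020; Nikzad, 2022),
and no manipulation is obvious (Troyan, 2024). Ortega and Klein (2023) leave a
detailed analysis of manipulation as an open question.

Tasnim et al.\ (2024) and Bando et al.\ (2025) study profitable manipulations
for an individual agent. The idea of protecting one's first choice by listing
popular objects after it comes from this line of work. The closest paper is
Okumura (2024), whose model we use and who constructs a wasteful equilibrium
under complete information. To our knowledge, no earlier work obtains
competitive outcomes from equilibrium play of these mechanisms, or bounds
their loss across equilibria.

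Pseudo-markets in large economies are studied by Ashlagi and Shi (2016) and He
et al.\ (2018), using mechanisms that elicit cardinal information.
Featherstone (2011) relates a generalization of rank efficiency to
pseudo-markets. That connection concerns assignments for given preferences,
not equilibrium reports. Miralles (2009) and Abdulkadiro\u{g}lu et al.\ (2011,
2015) show that strategic reports under the Boston mechanism and related
mechanisms convey preference intensities and can improve ex-ante welfare.
These mechanisms attain full efficiency only in special cases. Our Theorems 1
and 2 are in the spirit of the market games of Shapley and Shubik (1977), but
concern an existing mechanism that has no bids or prices.

The efficiency measure in Theorem 3 is due to Immorlica et al.\ (2017), who
bound the equilibrium loss of the Boston mechanism and of a raffle mechanism.
The new step in our bound is to show that any anonymous rank-minimizing
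mechanism rations objects almost entirely by first choices. For comparison,
the probabilistic serial mechanism of Bogomolnaia and Moulin (2001) can lose a
factor logarithmic in the number of objects under truthful reports (Immorlica
et al., 2017; Garg et al., 2025).

\section{Model}

We add cardinal utilities and private information to the model of Okumura
(2024). There are $n$ agents and a set $\cO=\cO_+\cup\{\nul\}$ of object
types, which we call objects. There are $m=|\cO_+|\geq 2$ \textbf{real}
objects, and $o\in\cO_+$ has $q_o\geq 1$ copies. The \textbf{null object}
$\nul$ is the outside option and never runs out. We write $\Delta(N)$ for the
set of probability vectors on a finite set $N$.

A \textbf{report} is a strict ranking $p$ of $\cO$, and $\cP$ is the set of
reports. Let $R(o,p)\in\{1,\dots,m+1\}$ be the rank of $o$ in $p$, and let
$p^1$ be the object ranked first. An \textbf{assignment} gives one object to
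each agent and respects the capacities. A real object is \textbf{full} if all
its copies are assigned. The \textbf{total rank} of an assignment is the sum
of the reported ranks of the assigned objects.

A \textbf{rank-minimizing mechanism} selects, for each profile of reports, a
lottery over the assignments with the smallest total rank. It is
\textbf{anonymous} if permuting the agents' reports permutes their lotteries.
The \textbf{URM}, denoted by $f^U$, selects the uniform lottery. For
$S\subseteq\cO_+$, let $f^S$ draw uniformly from those rank-minimizing
assignments that give objects in $S$ to the largest number of agents. All of
these mechanisms are anonymous.

An agent's \textbf{type} is a vector $u\in[-1,1]^{\cO_+}$ of von
Neumann--Morgenstern utilities, with $u_\nul=0$. Let $\mathcal{U}$ be the set
of types whose $m+1$ utilities are distinct and include a positive one. Types
are drawn independently from a distribution $\mu$ on $\mathcal{U}$. We call
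$\mu$ \textbf{rich} if it has a bounded density that is positive on
$\mathcal{U}$.

After the mechanism is run, an agent can refuse her object and take $\nul$
instead. She refuses $o$ exactly when $u_o<0$. Let $g(z,u)$ be the lottery
that results from $z\in\Delta(\cO)$ after these refusals. Her payoff is
\begin{equation*}
u\cdot g(z,u)=u^+\cdot z,\qquad\text{where }u^+_o=\max\{u_o,0\}.
\end{equation*}

Fix an anonymous mechanism. A \textbf{strategy} $s$ assigns a distribution
$s(\cdot\mid u)\in\Delta(\cP)$ to each type, measurably. It generates the
distribution of reports $\sigma=\int s(\cdot\mid u)\,d\mu$. Let
$X^n(p;\sigma)\in\Delta(\cO)$ be the lottery, before refusals, of an agent who
reports $p$ when the other $n-1$ reports are drawn independently from
$\sigma$. The \textbf{outcome} of $s$ is
\begin{equation*}
x^{s}(u)=g\Big(\sum_{p}s(p\mid u)X^n(p;\sigma),\,u\Big).
\end{equation*}
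We call $s$ an \textbf{$\varepsilon$-equilibrium} if
$u\cdot x^s(u)\geq\max_p u^+\cdot X^n(p;\sigma)-\varepsilon$ for almost every
$u$. An \textbf{equilibrium} is a $0$-equilibrium; that is, a symmetric
Bayes--Nash equilibrium.

A \textbf{large market} consists of $\mu$ and a sequence of capacities $q^n$
with $q^n_o/n\to\kappa_o\in(0,1)$ for each $o\in\cO_+$. It is
\textbf{balanced} if $\sum_{o\in\cO_+}\kappa_o=1$ and \textbf{scarce} if
$\sum_{o\in\cO_+}\kappa_o<1$. An \textbf{allocation} is a measurable map
$x:\mathcal{U}\to\Delta(\cO)$ with $\int x_o\,d\mu\leq\kappa_o$ for all
$o\in\cO_+$. A mechanism \textbf{supports} $x$ if there are
$\varepsilon_n\to 0$ and $\varepsilon_n$-equilibria $s^n$ of the $n$-agent
games such that
\begin{equation*}
\int\|x^{s^n}(u)-x(u)\|_1\,d\mu\to 0 .
\end{equation*}
It \textbf{exactly supports} $x$ if we can take $\varepsilon_n=0$ for all
large $n$.

For prices $\lambda\in\mathbb{R}_+^{\cO}$ with $\lambda_\nul=0$, the budget
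set is $B(\lambda)=\{z\in\Delta(\cO):\lambda\cdot z\leq 1\}$. Prices $\lambda$
and an allocation $x$ form a \textbf{competitive equilibrium} (Hylland and
Zeckhauser, 1979) if $x(u)$ maximizes $u\cdot z$ over $B(\lambda)$ for almost
every $u$, and $\int x_o\,d\mu=\kappa_o$ whenever $\lambda_o>0$. We then call
$x$ a \textbf{competitive allocation}. Competitive allocations exist, and they
are envy-free and ex-ante Pareto efficient.\footnote{These facts are standard.
For existence, apply Kakutani's theorem to aggregate demand and to an
auctioneer who maximizes the value of excess demand over $[0,L]^{\cO_+}$,
where $L>1/\min_o\kappa_o$. For efficiency, note that each type has a unique
favorite object. Hence a weakly better lottery costs weakly more than $x(u)$,
and a strictly better one costs strictly more.}

We close this section with a technical result. A vector of \textbf{tolls} is
$c\in\mathbb{R}_+^{\cO}$ with $c_\nul=0$. Let
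\begin{equation*}
v(p,c)=\min_{o\in\cO}\{R(o,p)+c_o\},
\end{equation*}
and let $T(p,c)$ be the set of minimizers. For any set of agents with reports
$p_a$, any assignment $y$ to them satisfies
\begin{equation}
\sum_a R(y_a,p_a)\geq\sum_a v(p_a,c)-\sum_{o\in\cO_+}q_oc_o .  \label{dual}
\end{equation}
Equality holds if and only if $y_a\in T(p_a,c)$ for all $a$ and every object
with a positive toll is full.

Now fix an agent $a$ and the reports of the others. Let $V(o)$ be the smallest
total rank of the others when one copy of $o$ is withdrawn, and let $W_o$ be
the number of their assignments that attain it. The \textbf{tolls facing} $a$
are $c_o=V(o)-V(\nul)$.

\begin{lemma}
Let $c$ be the tolls facing $a$.
\begin{description}
\item[(i)] $c_o\in\{0,\dots,m\}$ for all $o$, and
$V(\nul)=\sum_{a'\neq a}v(p_{a'},c)-\sum_{o\in\cO_+}q_oc_o$.
\item[(ii)] If $a$ reports $p$, the smallest total rank is $V(\nul)+v(p,c)$,
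and every rank-minimizing mechanism gives her an object in $T(p,c)$. The URM
gives her $o\in T(p,c)$ with probability proportional to $W_o$.
\item[(iii)] Under the URM, moving $\nul$ to the bottom of her report does not
lower her probability of any real object.
\end{description}
\end{lemma}

All proofs are in the Appendix. Part (i) is the familiar fact that marginal
values are dual prices of an assignment problem (Leonard, 1983). Part (iii) is
essentially Theorem 1 of Okumura (2024), applied to an arbitrary report.

\section{Uniform Rank-minimizing Mechanism}

In this section, we match reports with the corners of a budget set, and then
state our main results.

Let $C\subseteq\cO_+$ be nonempty and $k=|C|$. For a report $p$, let $b(p)$ be
its highest-ranked object outside $C$. The \textbf{class} of $p$ is
\begin{equation*}
T_C(p)=
\begin{cases}
\{p^1,b(p)\} & \text{if the first $k$ objects of $p$ are those of $C$,}\\
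\{b(p)\} & \text{otherwise.}
\end{cases}
\end{equation*}
If the toll is $k$ on $C$ and zero elsewhere, then $T(p,c)=T_C(p)$. Indeed, in
the first case $p^1$ and $b(p)$ both have rank plus toll equal to $k+1$, and
all other objects have more. In the second case $b(p)$ has rank at most $k$,
while every object in $C$ has rank plus toll at least $k+1$.

Next, let $N\subseteq\cO$, and let $\lambda\in\mathbb{R}^N_+$ have no entry
equal to one. Let $C=\{o\in N:\lambda_o>1\}$ be the set of \textbf{expensive}
objects and $F=N\setminus C$ the set of \textbf{affordable} ones. The corners
of $B_N(\lambda)=\{z\in\Delta(N):\lambda\cdot z\leq 1\}$ are indexed by the
sets $T=\{b\}$ and $T=\{o,b\}$ with $o\in C$ and $b\in F$. The corner with
support $T$ is
\begin{equation}
z^T_j(\lambda)=\frac{w_j}{\sum_{i\in T}w_i}\quad(j\in T),\qquad
\text{where }w_j=\frac{1}{|\lambda_j-1|}.  \label{corner}
\end{equation}
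Thus, classes and corners have the same form. The next lemma shows that the
mechanism also produces the odds in (\ref{corner}). It covers two cases, the
second of which is needed in Section 4.

\begin{description}
\item[Case U.] The market is balanced and the mechanism is $f^U$. We set
$N=S=\cO_+$ and call a report \textbf{admissible} if it ranks $\nul$ last.
\item[Case S.] The mechanism is $f^S$, where $\sum_{o\in S}\kappa_o<1$. We set
$N=\cO$, and every report is admissible.
\end{description}

By Lemma 1 (iii), in both cases it suffices to check deviations to admissible
reports. Suppose that $C$ and $F$ are nonempty, that $C\subseteq S$, and that
$\lambda$ is constant on $N\setminus S$. Then the classes of admissible
reports are exactly the supports of the corners of $B_N(\lambda)$. For a
distribution $\sigma$ of admissible reports, let
\begin{equation*}
D(\lambda,\sigma)=\sum_p\sigma_p\,z^{T_C(p)}(\lambda).
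\end{equation*}
We say that $\sigma$ \textbf{clears the market} at $\lambda$ if
$D_o(\lambda,\sigma)\leq\kappa_o$ for all $o\in\cO_+$, with equality on $S$.
We say that $\sigma$ is \textbf{connected} if the two-element classes of
positive probability are the edges of a connected graph on $N$.

\begin{lemma}
Consider Case U or Case S, with $\lambda$ as above. Let $\sigma^n\to\sigma$ be
distributions of admissible reports. If $\sigma$ is connected and clears the
market at $\lambda$, then $X^n(p;\sigma^n)\to z^{T_C(p)}(\lambda)$ for every
admissible $p$.
\end{lemma}

In words, if the others choose corners of a budget set and their choices clear
the market, then the mechanism offers the remaining agent that same budget
set. The following example illustrates this.

\subsubsection*{Example 1}

Let $\cO_+=\{o_1,o_2,o_3\}$ and $\kappa=(1/3,1/3,1/3)$. The type is
$u^H=(1,1/2,-1)$ with probability $4/9$ and $u^L=(1,1/10,-1)$ with probability
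$5/9$. Both types have the same true ranking. Hence, if they report true
rankings, any anonymous mechanism gives them at most $1/3$ of $o_1$ and $1/3$
of $o_2$ in the limit. Their payoffs are then at most $1/2$ and $11/30$.

The prices $\lambda=(5/2,1/2,0)$ are competitive. Type $u^H$ buys $1/4$ of
$o_1$ and $3/4$ of $o_2$, and type $u^L$ buys $2/5$ of $o_1$ and $3/5$ of
$\nul$. Their payoffs are $5/8$ and $2/5$, so both are strictly better off.

Now use the URM. Let $u^H$ report $(o_1,o_2,o_3,\nul)$ and let $u^L$ report
$(o_1,o_3,o_2,\nul)$. The copies of $o_2$ go to the first group and absorb
$3/4$ of it. The copies of $o_3$ go to the second group, absorb $3/5$ of it,
and are refused. The remaining agents receive $o_1$. In the limit, this is the
competitive allocation. By Lemma 2, any other admissible report yields $o_2$
or $o_3$ with probability tending to one. Each type therefore strictly prefers
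her own report to the other admissible ones, and this is an equilibrium for
large $n$.

\bigskip

Our main results show that this example is typical.

\begin{theorem}
In every balanced large market, the URM supports every competitive allocation.
\end{theorem}

\begin{theorem}
Let $\mu$ be rich. For almost every $\kappa$ in the simplex
$\sum_{o\in\cO_+}\kappa_o=1$, and for every sequence of capacities with
$q^n/n\to\kappa$, the URM exactly supports every competitive allocation.
\end{theorem}

Exact balance is not needed in the finite markets. Since the theorems hold for
every sequence $q^n/n\to\kappa$, the equilibrium outcome is as close as
desired to the competitive allocation whenever $n$ is large and $q/n$ is close
enough to $\kappa$.

In the equilibria of Theorem 2, every agent demotes the outside option, as
Okumura (2024) predicts, and a positive fraction of agents refuse their
assignment. Nevertheless, the waste vanishes. In the limit only objects of
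price zero are refused, and these are available to everyone who wants them.

\section{Refusal Option and Unbalanced Markets}

Theorems 1 and 2 concern particular equilibria of balanced markets. In this
section, we first give a guarantee for all equilibria and all capacities. We
then extend the two theorems to scarce markets.

Consider one market with $n$ agents. Write $\kappa_o=q_o/n$ and
\begin{equation*}
\kappa_{\min}=\min_{o\in\cO_+}\kappa_o,\qquad
\gamma=m\sqrt{\frac{m\ln(m+1)}{2n}} .
\end{equation*}
For $\sigma\in\Delta(\cP)$ and $o\in\cO_+$, let
\begin{equation*}
\pi_o=\max_pX^n_o(p;\sigma),\qquad
A_o=\sum_{p:\,p^1=o}\sigma_pX^n_o(p;\sigma).
\end{equation*}
That is, $\pi_o$ is the highest probability of $o$ that an agent can secure,
and $A_o\leq\kappa_o$ is the expected fraction of agents who rank $o$ first
and receive it.

\begin{lemma}
For every anonymous rank-minimizing mechanism and every $\sigma$,
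\begin{equation*}
\sum_{o\in\cO_+}(1-\pi_o)(\kappa_o-A_o)\leq\gamma .
\end{equation*}
\end{lemma}

Thus, in a large market, either an object can be secured almost surely, or
almost all its copies go to agents who rank it first. With the refusal option,
an attempt to secure an object never leaves an agent below her outside option.
These two facts give the following result.

\begin{theorem}
Consider an anonymous rank-minimizing mechanism, and suppose
$\gamma<\kappa_{\min}$. Let $U(u)$ be the payoff of type $u$ in any
equilibrium. Then $U(u)>0$ for almost every $u$, and every allocation $x$
satisfies
\begin{equation}
\int\frac{u\cdot x(u)}{U(u)}\,d\mu\leq
1+\frac{1+\gamma}{1-\gamma/\kappa_{\min}} .  \label{two}
\end{equation}
\end{theorem}

In a large market the right-hand side tends to two. Hence no allocation
multiplies the payoffs of all types by more than $2+o(1)$. By Jensen's
inequality, the same bound holds for the geometric mean of the payoff ratios.
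The next example shows that the factor two cannot be improved by any anonymous
tie-breaking rule, and that the refusal option is essential.

\subsubsection*{Example 2}

Let $\cO_+=\{o_1,o_2,o_3\}$ and $q/n=(t,1-2t,1-t)$, where $0<t\leq 1/3$. Let
$\alpha=(o_1,o_2,o_3,\nul)$ and $\alpha'=(o_1,o_2,\nul,o_3)$. If all other
agents report $\alpha$ or $\alpha'$, the tolls facing an agent are $(2,1,0)$.
By Lemma 1 (ii), no other report can then give her $o_1$.

Take any anonymous rank-minimizing mechanism, let all agents have the same
type, and take a symmetric equilibrium of the game restricted to $\alpha$ and
$\alpha'$. By symmetry, each agent receives $o_1$ with probability $t$, $o_2$
with probability $1-2t$, and $o_3$ with probability at most $t$. Let $x$ be
the allocation that gives her $t$ of $o_1$ and $1-t$ of $o_3$.

First, let $u=(1,-1,t)$. The payoff lies between $t$ and $t+t^2$, and any
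other report yields at most $t$. Hence we have an equilibrium of the full
game. The allocation $x$ yields $2t-t^2$. The ratio is at least
$(2-t)/(1+t)$, which tends to two as $t\to 0$.

Second, suppose that agents cannot refuse, and let $u=(1,-\theta,t^2)$ with
$\theta=(t-t^2)/(1-2t)$. The payoff lies between $t^2$ and $t^2+t^3$, and any
other report yields at most $t^2$. Hence we again have an equilibrium. Now $x$
yields more than $t$, so the ratio is unbounded as $t\to 0$.

A variant shows that the URM has wasteful equilibria in balanced markets as
well. Let $q/n=(t,1-2t,t)$, and let the types $(1,t,-1)$ and $(1,-1,t)$ be
equally likely. By the same argument and Lemma 1 (iii), it is an equilibrium
for everybody to report $\alpha$. In expectation, half of the copies of $o_2$
and $o_3$ are refused.

\bigskip

We now turn to scarce markets. There, the waste identified by Okumura (2024)
can prevent the URM from supporting a competitive allocation.

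\subsubsection*{Example 3}

Let $\cO_+=\{o_1,o_2\}$ and $\kappa=(1/4,1/4)$. The types $u^A=(1,1/7)$ and
$u^B=(1,-1)$ are equally likely. The prices $(7/2,1/2)$ and the lotteries
\begin{equation*}
x(u^A)=(3/14,\,1/2,\,2/7),\qquad x(u^B)=(2/7,\,0,\,5/7)
\end{equation*}
over $(o_1,o_2,\nul)$ form a competitive equilibrium. Both types obtain $2/7$.

Suppose that the URM supports $x$. Pass to a subsequence along which the
strategies and the lotteries of all reports converge. The payoff of $u^B$ is
her probability of $o_1$, so $\pi_{o_1}\to 2/7$. By Lemma 3, a report that is
used in the limit and does not rank $o_1$ first would yield $o_1$ with limit
probability zero. It would pay at most $1/7$. Hence only
$\beta=(o_1,o_2,\nul)$ and $\beta'=(o_1,\nul,o_2)$ are used.

Since $\beta'$ never yields $o_2$, the report $\beta$ yields $o_2$ with
positive limit probability. Moreover, one of the two reports yields $o_1$ with
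limit probability $2/7$, so $\beta$ does by Lemma 1 (iii). Then $\beta$ pays
$u^A$ more than $2/7$, which is a contradiction.

\bigskip

The difficulty is that, under the URM, falling back on a real object never
gives worse odds for the first choice than falling back on $\nul$. In a
competitive market it gives worse odds whenever that object has a positive
price. To allow this, let $f^+=f^{\cO_+}$. This mechanism draws uniformly from
the rank-minimizing assignments that give real objects to the most agents.

\begin{theorem}
\begin{description}
\item[(i)] In every scarce large market, $f^+$ supports every competitive
allocation.
\item[(ii)] Let $\mu$ be rich. For almost every $\kappa$ with
$\sum_{o\in\cO_+}\kappa_o<1$, and for every sequence of capacities with
$q^n/n\to\kappa$, $f^+$ exactly supports every competitive allocation.
\item[(iii)] In any large market, let $(\lambda,x)$ be a competitive
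equilibrium and $S=\{o:\lambda_o>0\}$. If $\sum_{o\in S}\kappa_o<1$, then
$f^S$ supports $x$.
\end{description}
\end{theorem}

Like the URM, $f^+$ is anonymous and rank-minimizing, and it uses no
information about $\mu$. Part (iii) also covers markets with excess capacity,
but it is weaker. The equilibria are approximate, and the authority must know
which objects have positive prices, although it need not know the prices.

\section{Concluding Remarks}

We have shown that strategic reporting can turn rank minimization into a
pseudo-market. In large balanced markets the URM supports every competitive
allocation, and in large scarce markets a simple change of tie-breaking does
the same. With the refusal option, no symmetric equilibrium of a large market
loses more than a factor of two in the limit.

These results have two implications for design. First, the tie-breaking rule
is a central part of a rank-minimizing mechanism. Strategic agents create ties
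on purpose, and the rule determines the odds at which they trade. Second,
forbidding refusals has a cost. It makes demoting the outside option risky,
but by Example 2 it also removes the welfare guarantee.

Our results do not say that the true sum of ranks is minimized in equilibrium.
The mechanism attains a different goal, ex-ante efficiency, and the reported
ranks may say little about the true ones. Moreover, the efficient equilibria
require agents to anticipate which objects are expensive and what the odds
are, and they can coexist with inefficient equilibria. Whether agents learn to
play the efficient ones is an open question.

Finally, our arguments need many copies of each object. We do not know whether
a constant bound like (\ref{two}) holds for the URM when each object has a
single copy.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Che, Y.-K., Yasuda, Y. 2011. Resolving
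conflicting preferences in school choice: The ``Boston mechanism''
reconsidered. American Economic Review 101(1), 399--410.

\item Abdulkadiro\u{g}lu, A., Che, Y.-K., Yasuda, Y. 2015. Expanding
``choice'' in school choice. American Economic Journal: Microeconomics 7(1),
1--42.

\item Ashlagi, I., Shi, P. 2016. Optimal allocation without money: An
engineering approach. Management Science 62(4), 1078--1097.

\item Bando, K., Kokubo, N., Matsui, T. 2025. A polynomial-time algorithm for
strategic manipulations in weight-minimizing assignment mechanisms. SSRN
5053175.

\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random
assignment problem. Journal of Economic Theory 100, 295--328.

\item Csisz\'{a}r, I. 1984. Sanov property, generalized I-projection and a
conditional limit theorem. Annals of Probability 12(3), 768--793.

\item Evans, L.C., Gariepy, R.F. 1992. Measure Theory and Fine Properties of
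Functions. CRC Press.

\item Featherstone, C. 2011. A rank-based refinement of ordinal efficiency and
a new (but familiar) class of ordinal assignment mechanisms. Working paper.

\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker
objective. Working paper.

\item Garg, J., Tao, Y., V\'{e}gh, L.A. 2025. Tight efficiency bounds for the
probabilistic serial and related mechanisms. arXiv:2507.03359.

\item He, Y., Miralles, A., Pycia, M., Yan, J. 2018. A pseudo-market approach
to allocation with priorities. American Economic Journal: Microeconomics
10(3), 272--314.

\item Hylland, A., Zeckhauser, R. 1979. The efficient allocation of
individuals to positions. Journal of Political Economy 87(2), 293--314.

\item Immorlica, N., Lucier, B., Weyl, E.G., Mollner, J. 2017. Approximate
efficiency in matching markets. Proceedings of the 13th Conference on Web and
Internet Economics.

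\item Leonard, H.B. 1983. Elicitation of honest preferences for the assignment
of individuals to positions. Journal of Political Economy 91(3), 461--479.

\item Miralles, A. 2009. School choice: The case for the Boston mechanism. In
Auctions, Market Mechanisms and Their Applications. Springer.

\item Nikzad, A. 2022. Rank-optimal assignments in uniform markets.
Theoretical Economics 17, 25--55.

\item Okumura, Y. 2024. Strategic analysis of fair rank-minimizing mechanisms
with agent refusal option. arXiv preprint, first version August 2024.

\item Ortega, J., Klein, T. 2023. The cost of strategy-proofness in school
choice. Games and Economic Behavior 141, 515--528.

\item Schmeidler, D. 1973. Equilibrium points of nonatomic games. Journal of
Statistical Physics 7(4), 295--300.

\item Shapley, L., Shubik, M. 1977. Trade using one commodity as a means of
payment. Journal of Political Economy 85(5), 937--968.

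\item Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M. 2024. Strategic
manipulation of preferences in the rank minimization mechanism. Autonomous
Agents and Multi-Agent Systems 38(2), 44.

\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing
mechanisms. Journal of Mathematical Economics 113, 103015.
\end{description}

\newpage

\section*{Appendix}

\subsection*{Proof of Lemma 1}

(i) Fix a rank-minimizing assignment $y$ of the agents other than $a$. Call an
object vacant if it is not full; $\nul$ is always vacant. For each agent $a'$
who holds $o$, and each $o'\neq o$, draw an arc from $o$ to $o'$ of length
$R(o',p_{a'})-R(o,p_{a'})$. Moving agents along a cycle, or along a path that
ends at a vacant object, gives another assignment. Hence no such cycle or path
has negative length.

Let $\ell_o$ be the length of a shortest path from $o$ to a vacant object.
Then $\ell_o=0$ if $o$ is vacant. A full object has an arc to $\nul$, so
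$\ell_o\in\{0,\dots,m\}$. If $a'$ holds $o$, then
$\ell_o\leq R(o',p_{a'})-R(o,p_{a'})+\ell_{o'}$ for all $o'$; that is,
$o\in T(p_{a'},\ell)$. Thus $y$ satisfies (\ref{dual}) with equality at the
tolls $\ell$.

Applying (\ref{dual}) with one copy of $o$ withdrawn gives
$V(o)\geq V(\nul)+\ell_o$. Moving agents along a shortest path from $o$ gives
the reverse inequality. Hence $c=\ell$, which proves (i).

(ii) An assignment that gives $o$ to $a$ has total rank at least
$R(o,p)+V(o)$, and exactly $W_o$ of them attain this value.

(iii) Let $r=R(\nul,p)\leq m$. The objects below $\nul$ are not in $T(p,c)$.
If $T(p,c)=\{\nul\}$, there is nothing to prove. Otherwise the value
$v(p,c)\leq r$ is attained by an object above $\nul$.

After the move, the objects above $\nul$ keep their ranks and all others have
rank at least $r$. Hence $v$ is unchanged. If $v<r$, then $T$ is unchanged. If
$v=r$, then $\nul$ leaves $T$. The only object that can enter is the object
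$j$ that now has rank $r$, and it enters only if $c_j=0$. In that case every
assignment counted by $W_j$ is also counted by $W_\nul$. Hence
$\sum_{o\in T}W_o$ does not increase, and the result follows from (ii).
\textbf{Q.E.D.}

\subsection*{Proof of Lemma 2}

Let $\tau_T$ be the probability of class $T$ under $\sigma$, and write
$z^T=z^T(\lambda)$ and $D=D(\lambda,\sigma)$. Call a two-element class a pair,
and call it an edge if $\tau_T>0$. The class frequencies of the other agents
converge in probability to $\tau$. It therefore suffices to prove the
convergence along every deterministic sequence of admissible profiles whose
class sizes satisfy $n_T/n\to\tau_T$.

Let $e=\max\{0,n-\sum_{o\in\cO_+}q^n_o\}$ in Case U, and $e=0$ in Case S. Then
$e=o(n)$. Call an assignment \textbf{compatible} if the following hold.

\begin{description}
\item[(a)] Every agent receives an object in her class, except for exactly $e$
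agents whose classes are pairs and who receive $\nul$.
\item[(b)] Every object in $C$ is full. In Case S, every object in $S$ is
full.
\end{description}

Let $Y$ be the set of compatible assignments.

\medskip\noindent\textit{Step 1. If $Y\neq\emptyset$, the mechanism draws
uniformly from $Y$.}

Suppose $e=0$. Take the toll $k=|C|$ on $C$ and zero elsewhere. A compatible
assignment attains equality in (\ref{dual}). Hence the rank-minimizing
assignments are exactly those that satisfy (a) and fill $C$. In Case S, the
mechanism keeps those that also fill $S$.

Suppose $e>0$. Take the toll $m$ on $C$, $m-k>0$ on $F$, and zero on $\nul$.
An admissible report gives $\nul$ the rank $m+1$. Hence
$T(p,c)=T_C(p)\cup\{\nul\}$ if $T_C(p)$ is a pair, and $T(p,c)=T_C(p)$
otherwise. Since all real objects are full if and only if exactly $e$ agents
receive $\nul$, equality in (\ref{dual}) is equivalent to compatibility.

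\medskip\noindent\textit{Step 2. For large $n$, $Y\neq\emptyset$. Moreover,
for each edge $T=\{o,b\}$, the fraction of its members who receive $o$ in a
uniform draw from $Y$ converges in probability to $z^T_o$.}

First, suppose $e=0$. Choose integers $(t_j)_{j\in N}$ with sum $n$ such that
$t_j/n\to D_j$ and $t_o\leq q_o^n$ for real $o$, with equality for the objects
named in (b). In Case U, take $q^n$ and subtract the surplus, which is $o(n)$,
from one object in $F$. In Case S, take $t_o=q^n_o$ on $S$, take
$t_o=\min\{q^n_o,\lfloor nD_o\rfloor\}$ on $\cO_+\setminus S$, and put the
remainder on $\nul$.

In each pair $T=\{o,b\}$, give $o$ to $k_T=\lfloor n_Tz^T_o\rfloor$ members
and $b$ to the rest. Give every other agent the object in her class. The
numbers of holders of the objects then differ from $t$ by an integer vector
with sum zero and entries $o(n)$. Raising $k_T$ by one moves one agent from
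$b$ to $o$. Since the edges contain a spanning tree of $N$, we can remove the
difference by changing $k_T$ by $o(n)$ on the edges of this tree. On an edge,
$n_T$ grows linearly and $0<z^T_o<1$, so $0\leq k_T\leq n_T$ still holds for
large $n$. Every assignment with these corrected numbers $k_T$ is compatible.

We now use the standard conditioning argument of large deviation theory (see
Csisz\'{a}r, 1984). Under a measure $\mathbb{Q}$, let each agent of class $T$
draw an object independently from $z^T$, ignoring the capacities. Since
$k_T=n_Tz^T_o+o(n)$, Stirling's formula shows that the numbers $k_T$ are all
realized with probability $\exp(-o(n))$. Hence
$\mathbb{Q}(Y)\geq\exp(-o(n))$.

By (\ref{corner}), $\mathbb{Q}(y)$ is proportional to
$\prod_{j\in N}w_j^{n_j(y)}$, where $n_j(y)$ is the number of holders of $j$.
In Case S this product is constant on $Y$, because $S$ is full and $w$ is
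constant outside $S$. In Case U it varies on $Y$ by a factor $\exp(o(n))$,
because only $o(n)$ copies are unassigned. Thus, for every $E\subseteq Y$,
\begin{equation*}
\frac{|E|}{|Y|}\leq\exp(o(n))\frac{\mathbb{Q}(E)}{\mathbb{Q}(Y)}
\leq\exp(o(n))\,\mathbb{Q}(E).
\end{equation*}
Let $E$ be the set of compatible assignments in which the fraction in question
differs from $z^T_o$ by more than $\delta>0$. Hoeffding's inequality gives
$\mathbb{Q}(E)\leq 2\exp(-2\delta^2n_T)$. Hence $|E|/|Y|\to 0$.

Second, suppose $e>0$. Condition on the set of agents who receive $\nul$. The
other $n-e$ agents form a market with $e=0$ and the same limit frequencies.
The preceding argument applies to every sequence of such sets, and therefore
holds uniformly over them.

\medskip\noindent\textit{Step 3. The lottery of one agent.}

Fix an agent $a$ and a sequence of profiles of the others. For $j\in N$, let
$K_j$ be the number of assignments that give $j$ to $a$, satisfy (b), and
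satisfy (a) among the other agents. If $e>0$, let $K'$ be the corresponding
number in which $a$ receives $\nul$ and there are $e-1$ other exceptions. If
$e=0$, let $K'=0$. These numbers do not depend on the report of $a$. By Step
1, if her class is $\{o,b\}$ and $K_o+K_b+K'>0$, her lottery is proportional
to $(K_o,K_b,K')$.

Suppose that her class is an edge $\{o,b\}$. The set $Y$ is invariant under
permutations within a class, so her lottery converges to $z^{\{o,b\}}$ by Step
2. Therefore $K_o,K_b>0$ for large $n$, and
\begin{equation*}
K_o/K_b\to w_o/w_b,\qquad K'/K_o\to 0.
\end{equation*}
Multiplying these ratios along paths of edges extends both limits to every
pair. This proves the lemma for pairs. If her class is $\{b\}$, then $K_b>0$
shows that $Y\neq\emptyset$, and she receives $b$. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 1}

Let $(\lambda,x)$ be a competitive equilibrium. For later use, we treat three
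settings together: Case U; Case S with $S=\cO_+$; and Case S with
$S=\{o:\lambda_o>0\}$. In each of them $\lambda$ is zero outside $S$.

First, suppose that no price exceeds one. Then $x$ gives almost every type her
favorite object. Let all agents report truthfully. By the law of large
numbers, the expected number of first choices in excess of capacity is $o(n)$.
Giving $\nul$ to these agents shows that the expected smallest total rank is
$n+o(n)$. There are finitely many reports, so every report of positive
probability yields its first choice with probability tending to one. Hence $x$
is supported.

From now on, suppose that $C=\{o:\lambda_o>1\}$ is nonempty. We construct
lotteries $\hat{x}(u)$ before refusals. For $o\in S$, let
$r_o=\kappa_o-\int x_o\,d\mu$, and let $\bar{x}=\int x_\nul\,d\mu$. In all
three settings $\sum_{o\in S}r_o\leq\bar{x}$, with equality in Case U. If
$\bar{x}=0$, let $\hat{x}=x$. Otherwise, obtain $\hat{x}(u)$ from $x(u)$ by
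moving probability $x_\nul(u)r_o/\bar{x}$ from $\nul$ to each $o\in S$.

If $r_o>0$, then $\lambda_o=0$. A type who buys $\nul$ has $u_o<0$ for every
real object of price zero, and no type buys an object with negative utility.
Hence, almost everywhere,
\begin{equation*}
\hat{x}(u)\in B_N(\lambda),\qquad g(\hat{x}(u),u)=x(u).
\end{equation*}
Moreover, $\int\hat{x}_o\,d\mu\leq\kappa_o$ for all real $o$, with equality on
$S$. Since $B_N(\lambda)$ is nonempty, so is $F=N\setminus C$.

Let $\lambda'=(1-\eta)\lambda$, where $\eta\in(0,1/2)$ is so small that
$\lambda'_o>1$ on $C$. Then $\lambda'_b<1$ on $F$, and
$B_N(\lambda)\subseteq B_N(\lambda')$. Choose $\bar{z}\in\Delta(N)$ with
positive entries such that $\bar{z}_o\leq\kappa_o$ for all real $o$, with
equality on $S$. In Case U, $\bar{z}=\kappa$. In Case S, such a vector exists
because $\sum_{o\in S}\kappa_o<1$. We have
$\lambda\cdot\bar{z}=\int\lambda\cdot x\,d\mu\leq 1$, so
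$\lambda'\cdot\bar{z}<1$. Thus $\bar{z}$ lies in the relative interior of
$B_N(\lambda')$, and it is a convex combination of all the corners with
positive coefficients.

Define a strategy as follows. With probability $\eta$, draw a corner of
$B_N(\lambda')$ according to these coefficients. With probability $1-\eta$,
draw a corner whose expectation is $\hat{x}(u)$; a fixed triangulation makes
this measurable. Then submit an admissible report whose class is the support
of the corner. The resulting $\sigma$ is connected and clears the market at
$\lambda'$. By Lemma 2, the lottery of type $u$ converges, uniformly in $u$,
to $(1-\eta)\hat{x}(u)+\eta\bar{z}$. Her limit payoff is at least
$(1-\eta)\,u\cdot x(u)$.

By Lemma 2 again, an admissible deviation yields some $z\in B_N(\lambda')$ in
the limit. The lottery that gives $g(z,u)$ with probability $1-\eta$ and
$\nul$ otherwise belongs to $B(\lambda)$. Hence
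$u^+\cdot z\leq u\cdot x(u)/(1-\eta)$, and the limit gain from deviating is at
most $1/(1-\eta)-(1-\eta)\leq 3\eta$.

Therefore, for large $n$ the strategy is a $4\eta$-equilibrium, and its
outcome is within $3\eta$ of $x$. Letting $\eta$ tend to zero slowly with $n$
completes the proof. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 2}

We treat two settings together: Case U, and Case S with $S=\cO_+$ in a scarce
market. In the latter, let $\kappa_\nul=1-\sum_{o\in\cO_+}\kappa_o$. In both,
$\kappa\in\Delta(N)$ has positive entries, and clearing the market means
$D=\kappa$.

Since $\mu$ has a density, for each $\lambda$ almost every type has a unique
optimal lottery $x(u;\lambda)$ in $B(\lambda)$, and it is a corner. Let
$d(\lambda)=\int x(u;\lambda)\,d\mu$. For $I\subseteq\cO_+$, let
$h_I(\lambda_I)$ be the vector of demands for the objects in $I$ when all
other prices are zero. Call a competitive price vector $\lambda$
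\textbf{regular} if, with $I=\{o:\lambda_o>0\}$, the following hold.

\begin{description}
\item[(R1)] Some price exceeds one, no price equals one, and $I\neq N$.
\item[(R2)] $h_I$ is differentiable at $\lambda_I$ with an invertible
derivative.
\item[(R3)] $d_o(\lambda)<\kappa_o$ for all $o\in\cO_+\setminus I$.
\end{description}

\begin{claim}
For almost every $\kappa$, every competitive price vector is regular.
\end{claim}

\textbf{Proof.} If no price exceeds one, then $d(\lambda)$ is the distribution
of favorite objects. This is infeasible in a scarce market, and it is feasible
for at most one balanced $\kappa$, which we discard. So some $\lambda_o>1$.
The types for whom only $o$ is acceptable then buy $\nul$, and hence
$d_\nul(\lambda)>0$. In a balanced market it follows that
\begin{equation}
\sum_{o\in\cO_+}(\kappa_o-d_o(\lambda))=d_\nul(\lambda)>0 .  \label{slack}
\end{equation}
Thus $I$ is a nonempty proper subset of $N$ in both settings. Fix such an $I$.

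Divide $(0,\infty)^I$ into cells according to whether each price is below,
equal to, or above one. On a cell, the corners of $B(\lambda)$ have fixed
supports, are distinct, and depend smoothly on prices. Suppose that prices
move by $t$ within a compact subset of a cell. A type whose optimal support
changes lies within $O(t)$ of one of the hyperplanes $u\cdot(z-z')=0$, where
$z\neq z'$ are corners. As the density is bounded, these types have measure
$O(t)$. Hence $h_I$ is locally Lipschitz on each cell.

We use three standard facts about locally Lipschitz maps into $\mathbb{R}^I$
(Evans and Gariepy, 1992, Chapters 2 and 3). The image of a cell of dimension
less than $|I|$ is null. On an open subset of $\mathbb{R}^I$, the points of
nondifferentiability have a null image, by Rademacher's theorem. The points
with a singular derivative also have a null image, by the area formula.

Since $I\neq N$, for almost every $\kappa$ the vector $\kappa_I$ avoids all
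these images. Every solution of $h_I(\lambda_I)=\kappa_I$ in $(0,\infty)^I$
then has no entry equal to one and satisfies (R2). In particular, the
solutions are isolated, and so there are countably many.

Finally, let $o\in\cO_+\setminus I$. If $N\setminus I=\{o\}$, the market is
balanced and (R3) follows from (\ref{slack}). Otherwise, given $\kappa_I$, the
coordinate $\kappa_o$ has an atomless conditional distribution, while
$d_o(\lambda)$ takes countably many values on the solutions. By Fubini's
theorem, (R3) holds for almost every $\kappa$. \textbf{Q.E.D.}

\bigskip

Fix a competitive equilibrium $(\lambda^*,x^*)$ with regular prices. Let $I$
and $C$ be its sets of objects with prices above zero and above one. Let
$Z=N\setminus I$, and let $J$ be the derivative in (R2). Below, all price
vectors $\lambda\in\mathbb{R}^N_+$ exceed one on $C$, are less than one on
$F=N\setminus C$, and satisfy $\min_{j\in Z}\lambda_j=0$. In the scarce
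setting we allow $\lambda_\nul>0$.

Call a strategy \textbf{$(\lambda,\varepsilon)$-optimal} if almost every type
uses only admissible reports $p$ such that
\begin{equation*}
u^+\cdot z^{T_C(p)}(\lambda)\geq\max_{z\in B_N(\lambda)}u^+\cdot z
-2\varepsilon .
\end{equation*}
Its \textbf{purchase} is $z(u)=\sum_ps(p\mid u)z^{T_C(p)}(\lambda)$. Thus
$D(\lambda,\sigma)=\int z(u)\,d\mu$.

\begin{claim}
Let $\lambda^i\to\lambda$ and $\varepsilon_i\to 0$, and let $z^i$ be the
purchase of a $(\lambda^i,\varepsilon_i)$-optimal strategy. For almost every
$u$, the following hold.
\begin{description}
\item[(a)] If $\lambda_j>0$ and $u_j\leq 0$, then $z^i_j(u)\to 0$.
\item[(b)] If $\lambda$ is zero on $Z$, then $g(z^i(u),u)\to x(u;\lambda)$,
and $z^i_j(u)\to x_j(u;\lambda)$ for all $j\in I$.
\end{description}
\end{claim}

\textbf{Proof.} Every limit point $z$ of $z^i(u)$ maximizes $u^+\cdot z$ over
$B_N(\lambda)$. Suppose that $z_j>0$ for an object $j$ as in (a). Replace $j$
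by a mixture of an object of price zero and a small amount of the favorite
object. This does not raise the cost and strictly raises the payoff, which
proves (a).

For (b), take any $z'\in B(\lambda)$ and move its weight on $\nul$ to an
object in $Z$. The result lies in $B_N(\lambda)$ and has a payoff of at least
$u\cdot z'$. Hence $u\cdot g(z,u)=u^+\cdot z\geq u\cdot z'$. Since
$g(z,u)\in B(\lambda)$, uniqueness gives $g(z,u)=x(u;\lambda)$. The last
assertion now follows from (a). \textbf{Q.E.D.}

\begin{claim}
For every $\eta>0$ there are $\delta,\rho,\beta>0$ and
$\varepsilon\in(0,\eta)$ with the following property. Let
$\|\lambda_I-\lambda^*_I\|_2\leq\delta$ and $\lambda_Z\in[0,\rho]^Z$ with
$\min_{j\in Z}\lambda_j=0$. Then every $(\lambda,\varepsilon)$-optimal
strategy, with purchase $z$ and $D=\int z\,d\mu$, satisfies:
\begin{description}
\item[(a)] $\|\lambda_I-J^{-1}(D_I-\kappa_I)-\lambda^*_I\|_2\leq\delta/2$;
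\item[(b)] if $j\in Z$ and $\lambda_j=\rho$, then $D_j<\kappa_j$;
\item[(c)] if $D=\kappa$, then the two-element classes of probability at least
$\beta$ form a connected graph on $N$;
\item[(d)] $\int\|g(z(u),u)-x^*(u)\|_1\,d\mu\leq\eta$.
\end{description}
\end{claim}

\textbf{Proof.} We first show that (c) holds whenever $\delta$, $\rho$,
$\varepsilon$ and $\beta$ are small. Let $o\in C$, and let $b\in F$ be real.
Consider the types for whom $u_o>u_b$, both are close to one, and all other
real objects are unacceptable. For them, $z^{\{o,b\}}(\lambda^*)$ is the
unique best corner. On a set of positive measure it is best by a fixed margin.
Hence the probability of the class $\{o,b\}$ is bounded away from zero. This
proves (c) in Case U.

In the scarce setting we must also connect $\nul$. Every type has an
acceptable object, so the class $\{\nul\}$ has probability at most
$\kappa_\nul/2$ for small $\varepsilon$. Since $D_\nul=\kappa_\nul$, some
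class $\{o,\nul\}$ has probability at least $\kappa_\nul/(2m)$. This suffices
if $F$ contains a real object. If $F=\{\nul\}$, then $D_o=\kappa_o$ implies
that each class $\{o,\nul\}$ has probability at least $\kappa_o$.

We now choose $\delta$, then $\rho$, and then $\varepsilon$. The map
$\lambda\mapsto x(\cdot\,;\lambda)$ is continuous in $L^1(\mu)$ at
$\lambda^*$, because the corners vary continuously and the optimum is almost
surely unique. By (R2) and (R3), there are $\delta,\omega>0$ such that, on the
ball of radius $\delta$ and with $\lambda_Z=0$,
\begin{gather*}
\|\lambda_I-J^{-1}(h_I(\lambda_I)-\kappa_I)-\lambda_I^*\|_2\leq\delta/4,\\
\int\|x(u;\lambda)-x^*(u)\|_1\,d\mu\leq\eta/2,\qquad
d_j(\lambda)\leq\kappa_j-2\omega\ \text{ for all real }j\in Z.
\end{gather*}
By Claim 2 (b), dominated convergence and the compactness of the ball, for all
sufficiently small $\rho$ and $\varepsilon$ we obtain (a), (d), and
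\begin{equation}
\int g_j(z(u),u)\,d\mu\leq\kappa_j-\omega\ \text{ for all real }j\in Z.
\label{accept}
\end{equation}

Fix such a $\rho$, and let $j\in Z$ have $\lambda_j=\rho$. By Claim 2 (a) and
compactness, the amount of $j$ bought by types with $u_j\leq 0$ tends to zero
uniformly as $\varepsilon\to 0$. If $j=\nul$, this amount is all of $D_j$. If
$j$ is real, the rest of $D_j$ is bounded by (\ref{accept}). Hence (b) holds
for small $\varepsilon$. \textbf{Q.E.D.}

\bigskip

We now construct the equilibria. Fix $\eta$ and the constants of Claim 3. Let
$\Lambda$ be the closed ball of radius $\delta$ around $\lambda^*_I$, and let
$\Sigma$ be the set of distributions of admissible reports. A point
$(\lambda_I,\zeta,\sigma)\in\Lambda\times[0,\rho]^Z\times\Sigma$ determines
prices through $\lambda_j=\zeta_j-\min_{i\in Z}\zeta_i$ for $j\in Z$. Write
$D=D(\lambda,\sigma)$.

For an admissible report $p$, define the truncated lottery
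\begin{equation*}
\tilde{X}^n(p)=z^{T_C(p)}(\lambda)+
\psi\big(X^n(p;\sigma)-z^{T_C(p)}(\lambda)\big),\qquad
\psi(\xi)=\frac{\varepsilon\,\xi}{\max\{\varepsilon,\|\xi\|_1\}} .
\end{equation*}
It is continuous in $(\lambda_I,\zeta,\sigma)$ and lies within $\varepsilon$
of $z^{T_C(p)}(\lambda)$. It equals the true lottery $X^n(p;\sigma)$ whenever
the latter lies within $\varepsilon$ of $z^{T_C(p)}(\lambda)$.

Map $(\lambda_I,\zeta,\sigma)$ to the set of all $(\lambda'_I,\zeta',\sigma')$
such that:
\begin{itemize}
\item $\lambda'_I$ is the point of $\Lambda$ nearest to
$\lambda_I-J^{-1}(D_I-\kappa_I)$;
\item $\zeta'$ maximizes $\sum_{j\in Z}\zeta'_j(D_j-\kappa_j)$ over
$[0,\rho]^Z$;
\item $\sigma'$ is generated by a strategy under which almost every type uses
only admissible reports that maximize $u^+\cdot\tilde{X}^n(p)$.
\end{itemize}
This correspondence has nonempty convex values and a closed graph. For the
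third component, this is the standard property of aggregate best responses
with finitely many actions (Schmeidler, 1973). By Kakutani's theorem, it has a
fixed point for every $n$. Let $\lambda^n$ be its prices, and let $s^n$ be a
strategy as in the third condition that generates its distribution
$\sigma^n$. Then $s^n$ is $(\lambda^n,\varepsilon)$-optimal.

We show that the market clears at the fixed point. By Claim 3 (a), the point
$\lambda^n_I-J^{-1}(D_I-\kappa_I)$ lies in $\Lambda$. It therefore equals
$\lambda_I^n$, so $D_I=\kappa_I$. It follows that
$\sum_{j\in Z}(D_j-\kappa_j)=0$. If $D\neq\kappa$, there are $j,j'\in Z$ with
$D_j>\kappa_j$ and $D_{j'}<\kappa_{j'}$. Then $\zeta_j=\rho$ and
$\zeta_{j'}=0$, so $\lambda^n_j=\rho$. This contradicts Claim 3 (b). Hence
$D(\lambda^n,\sigma^n)=\kappa$.

Next, we show that the truncation is inactive for large $n$. Take any
subsequence along which $(\lambda^n,\sigma^n)\to(\lambda,\sigma)$. Then
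$\sigma$ clears the market at $\lambda$, and it is connected by Claim 3 (c).
The set $N\setminus S$ has at most one element, so Lemma 2 applies. It gives
\begin{equation*}
X^n(p;\sigma^n)-z^{T_C(p)}(\lambda^n)\to 0
\end{equation*}
for every admissible $p$. By compactness, this holds along the whole sequence.

Hence $\tilde{X}^n(p)=X^n(p;\sigma^n)$ for all admissible $p$ and all large
$n$. Then $s^n$ is a best response to $\sigma^n$ among the admissible reports,
and therefore among all reports. That is, $s^n$ is an equilibrium. By Claim 3
(d), its outcome is within $\eta+\varepsilon\leq 2\eta$ of $x^*$. Letting
$\eta$ tend to zero slowly with $n$ completes the proof. \textbf{Q.E.D.}

\subsection*{Proof of Lemma 3}

Draw the $n$ reports independently from $\sigma$, and let $c$ be the random
tolls facing a fixed agent. Let $\nu_{po}=\sigma_pX^n_o(p;\sigma)$ and
$\bar{v}(c)=\sum_p\sigma_pv(p,c)$. By Lemma 1 (i) and (ii), the smallest total
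rank equals $\sum_av(p_a,c)-\sum_oq_oc_o$, where the first sum is over all $n$
agents. By anonymity, its expectation is $n\sum_{p,o}\nu_{po}R(o,p)$.

The vector $c$ takes at most $(m+1)^m$ values. For each fixed value $c'$, the
variables $v(p_a,c')$ are independent, lie in $[1,m+1]$, and have mean
$\bar{v}(c')$. Hoeffding's lemma and the usual bound on a maximum of
sub-Gaussian variables give
\begin{equation*}
\mathbb{E}\max_{c'}\sum_a\big(v(p_a,c')-\bar{v}(c')\big)\leq
\frac{m\sqrt{n}}{2}\sqrt{2m\ln(m+1)}=n\gamma .
\end{equation*}
Hence $\sum_{p,o}\nu_{po}R(o,p)\leq
\mathbb{E}[\bar{v}(c)-\sum_o\kappa_oc_o]+\gamma$. Since
$\sum_o\nu_{po}=\sigma_p$, this can be written as
\begin{equation}
\sum_{p,o}\nu_{po}\,\mathbb{E}\big[R(o,p)+c_o-v(p,c)\big]
+\sum_{o\in\cO_+}\Big(\kappa_o-\sum_p\nu_{po}\Big)\mathbb{E}[c_o]\leq\gamma .
\label{gap}
\end{equation}
All coefficients in (\ref{gap}) are nonnegative, and the variables inside the
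expectations are nonnegative integers.

Let $o$ be real and $p^1\neq o$, and let $p'$ be obtained from $p$ by moving
$o$ to the top. The rank of $o$ falls and no other rank falls. Thus
$o\in T(p,c)$ implies $T(p',c)=\{o\}$. By Lemma 1 (ii),
\begin{equation*}
1-\pi_o\leq\Pr[o\notin T(p,c)]\leq\mathbb{E}\big[R(o,p)+c_o-v(p,c)\big].
\end{equation*}
Similarly, if $c_o=0$, an agent who ranks $o$ first receives it. Hence
$1-\pi_o\leq\mathbb{E}[c_o]$.

Substitute these two bounds into (\ref{gap}), and drop the terms of the first
sum with $p^1=o$ or $o=\nul$. The coefficient of $1-\pi_o$ is
\begin{equation*}
\sum_{p:\,p^1\neq o}\nu_{po}+\kappa_o-\sum_p\nu_{po}=\kappa_o-A_o ,
\end{equation*}
which proves the lemma. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 3}

Let $\sigma$ be the equilibrium distribution of reports. For real $o$, let
$\varphi_o=\sum_{p:\,p^1=o}\sigma_p$ and $G_o=(1-\pi_o)(\kappa_o-A_o)$. Then
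$\sum_o\varphi_o\leq 1$ and $A_o\leq\varphi_o\pi_o$, and Lemma 3 gives
$\sum_oG_o\leq\gamma$. We have $\pi_o>0$, since otherwise
$G_o=\kappa_o>\gamma$. Let $t_o=(1-\pi_o)/\pi_o$. Then
\begin{equation*}
\kappa_ot_o=\frac{G_o}{\pi_o}+(1-\pi_o)\frac{A_o}{\pi_o}
\leq G_o(1+t_o)+\varphi_o .
\end{equation*}
Since $\kappa_o-G_o\geq\kappa_o(1-\gamma/\kappa_{\min})$, summing over $o$
gives
\begin{equation}
\sum_{o\in\cO_+}\kappa_ot_o\leq\frac{1+\gamma}{1-\gamma/\kappa_{\min}} .
\label{price}
\end{equation}

An agent can obtain $o$ with probability $\pi_o$ and refuse every unacceptable
object. Hence, in equilibrium, $U(u)\geq\pi_ou^+_o$ for all real $o$. In
particular $U(u)>0$, and $u_o\leq(1+t_o)U(u)$. Therefore
\begin{equation*}
\frac{u\cdot x(u)}{U(u)}\leq 1+\sum_{o\in\cO_+}t_ox_o(u).
\end{equation*}
Integrating, and using $\int x_o\,d\mu\leq\kappa_o$ and (\ref{price}), gives
(\ref{two}). \textbf{Q.E.D.}

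\subsection*{Proof of Theorem 4}

Parts (i) and (iii) are the second and third settings in the proof of Theorem
1. Part (ii) is the scarce setting in the proof of Theorem 2. \textbf{Q.E.D.}

\end{document}
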